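\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\DeclareMathOperator{\bias}{bias}
\let\P\relax
\DeclareMathOperator{\P}{\mathbb{P}}
\newcommand{\AMC}{\hat{\mathcal{A}}^{MC}}
\newcommand{\AS}{\hat{\mathcal{A}}^{S}}
\newcommand{\AO}{\hat{\mathcal{A}}^{*}}
\newcommand{\eps}{\varepsilon}

\title{Variance Reduced Advantage Estimation\\ with Inexact Value and Hindsight Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\delta$ Hindsight Credit Assignment ($\delta$HCA) estimates advantages by weighting TD errors with probabilities of past actions. Young (2019) proved that its variance is at most that of the Monte-Carlo estimator if these probabilities and the value function are exact, and left the approximate case open. We allow errors in both. With value error $\eps$ and hindsight error $\eta$, the bias and standard deviation of $N$-step $\delta$HCA can reach order $N\eta\eps$. We show that for small errors a smoothed version has variance no larger than $\delta$HCA would have with exact functions, and hence no larger than Monte-Carlo. Its bias is $O(\eps\min\{N\eta,\sqrt\eta\}+\eps^2)$, which does not grow beyond $O(\eps\sqrt\eta+\eps^2)$ at any horizon. We prove that no estimator with this variance guarantee has a smaller order of bias. The result assumes non-degenerate TD noise and uses a rough upper bound on that noise, which we show cannot be dispensed with.
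\end{abstract}

\section{Advantage Estimation}
Consider a Markov decision process (MDP) with finitely many states and actions, rewards of finite variance, a discount $\gamma\in(0,1]$ and a policy $\pi$. We wish to estimate the advantage $\mathcal{A}_\pi(a,s)=Q_\pi(a,s)-V_\pi(s)$. We count time from the visit to $s$, so every expectation $\E$ and variance $\Var$ is over trajectories of $\pi$ with $S_0=s$. All actions at $s$ have positive probability. We write $\|X\|=\E[X^2]^{1/2}$ and $\tau_{j:k}=(S_j,A_j,R_{j+1},\dots,S_k)$.

Fix $N\ge2$ and a value estimate $\hat V$, with TD errors $\delta_k=R_{k+1}+\gamma\hat V(S_{k+1})-\hat V(S_k)$. The $N$-step Monte-Carlo (MC) estimator is
\[
\AMC=w_0\sum_{k=0}^{N-1}\gamma^k\delta_k,\qquad w_0=f(A_0),\qquad f(a')=\frac{\mathbf 1(a'=a)}{\pi(a|s)}.
\]
Our upper bounds hold for every real function $f$, which will let us treat policy gradients as well. We measure the bias of an estimator $T$ against MC:
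\[
\bias(T)=\big|\E[T]-\E[\AMC]\big|.
\]
If episodes end within $N$ steps, $\E[\AMC]$ is the advantage plus an offset common to all actions. From here on, summation indices run from $1$ to $N-1$ unless stated otherwise.

\section{Hindsight Credit Assignment}
Hindsight Credit Assignment \citep{HCA} uses the probabilities $p_k(a|s,s')=\P(A_0=a\mid S_k=s')$. \citet{IAAE} developed a similar method. For $k\ge1$ put
\[
w_k=\sum_{a'}f(a')\,p_k(a'|s,S_k)=\E[w_0\mid S_k].
\]
\citet{Young} introduced the $\delta$HCA estimator $w_0\delta_0+\sum_k\gamma^kw_k\delta_k$. He showed that it has the same mean as MC and that, when $\hat V=V_\pi$, its variance is no larger. He also observed that an exact value function already makes the one-step estimator unbiased, and asked what happens when $V_\pi$ and $p_k$ are approximated.

Later work has addressed neighbouring questions. \citet{COCOA} order the covariances of several hindsight estimators, assuming exact probabilities and a single final reward. \citet{RHCA} extend their method to immediate rewards. In off-policy evaluation the analogues of $w_k$ are marginal density ratios. There, \citet{Liu} show that exact ratios can increase variance, and give an error bound for approximate ratios that grows with the horizon. \citet{DRL,EOPPG} show that doubly robust estimators have a bias bounded by products of the two kinds of error, summed over time, and are efficient in the limit where the errors vanish. Our aim is a variance inequality that holds at fixed nonzero errors, with a bias that stays small at every horizon.

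To describe the errors, let $\hat p_k$ be a fixed approximation of $p_k$, let $\hat w_k$ be the resulting weight, and let
\[
e_k=\E\Big[\sum_{j=k}^{N-1}\gamma^j\delta_j\,\Big|\,S_k\Big],\qquad e_N=0 .
\]
Throughout, $\eps$ and $\eta$ are numbers such that almost surely
\begin{equation}\label{errors}
|e_k|\le\eps,\qquad|\hat w_k-w_k|\le\eta\qquad(1\le k<N).
\end{equation}
Since $e_k=\gamma^k(V_\pi-\hat V)(S_k)-\gamma^N\E[(V_\pi-\hat V)(S_N)\mid S_k]$, one can always take $\eps=2\|\hat V-V_\pi\|_\infty$. The one-step estimator $w_0\delta_0$ has bias at most $\eps\|w_0\|$, so a useful result must achieve a bias much smaller than $\eps$.

Define the TD noise, its conditional variance, and the corrected first term by
\[
\xi_k=\gamma^k\delta_k+e_{k+1}-e_k,\qquad v_k=\E[\xi_k^2\mid S_k],\qquad F=w_0(\delta_0+e_1).
\]
Telescoping gives $\AMC=F+\sum_kw_0\xi_k$. Our benchmark is the \emph{oracle}
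\[
\AO=F+\sum_kw_k\xi_k,\qquad\text{with}\qquad \Omega=\Var(\AO),\qquad L=\sum_k\E[w_k^2v_k].
\]
The oracle is $\delta$HCA with the errors in \eqref{errors} removed. When $\hat V=V_\pi$, it is exactly the estimator in Young's theorem.

\section{Smoothed $\delta$ Hindsight Credit Assignment}
Simply substituting $\hat w_k$ into $\delta$HCA can fail badly. Take $\gamma=1$ and two equally likely actions that have no effect, so $w_k=1$. Let $S_k=(k,Z)$ for $1\le k<N$, where $Z$ is drawn once, uniformly from $\{0,1\}$. Let $R_1=0$, let $R_2,\dots,R_N$ be independent and uniform on $\pm(N-1)^{-1/2}$, and end the episode at time $N$. Choose $\hat V(k,Z)=-\eps(-1)^kZ$, with $\hat V=0$ elsewhere, and $\hat w_k=1+\eta(-1)^k$. MC has mean $0$ and variance $2$. The conditional mean of $\delta$HCA given $Z$ is
\[
\eta\sum_k(-1)^k(e_k-e_{k+1})=(2N-3)\eta\eps Z .
\]
Its bias and standard deviation are therefore both at least $(N-\frac32)\eta\eps$. However small the two errors are, it loses to MC at a long enough horizon.

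The trouble is that every step brings in a new hindsight error. We instead move the weight gradually toward $\hat w_k$. Given rates $\beta_k=\beta_k(S_k)\in[0,1]$ and a shrinkage constant $\kappa\in[0,1]$, define the \emph{smoothed} estimator
\begin{equation}\label{smoothed}
\AS=w_0\delta_0+(1-\kappa)\sum_k\gamma^k\hat W_k\delta_k,\qquad
\hat W_0=w_0,\quad \hat W_k=(1-\beta_k)\hat W_{k-1}+\beta_k\hat w_k .
\end{equation}
With $\kappa=0$, the choice $\beta_k\equiv0$ gives MC and $\beta_k\equiv1$ gives $\delta$HCA. The recursion is the mixture trace of \citet{ET}, applied to hindsight weights with a state-dependent rate. \citet{SOPE} interpolate in a related way between sampled and marginal importance weights. Both papers study the trade-off between bias and variance empirically. What we add is its analysis, the choice of $\beta_k$ and $\kappa$, and the proof that this choice is optimal.

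We first bound the bias. Let $\Lambda=\|\sum_k\beta_k\|$.

\begin{theorem}\label{thm:bias}
For any rates and any $\kappa\in[0,1]$, $\ \bias(\AS)\le\eps\,(\kappa\|w_0\|+2\eta\Lambda)$.
\end{theorem}
\begin{proof}
Let $d_k=w_{k-1}-w_k$ and $u_k=\hat w_k-w_k$. The Markov property gives $w_k=\E[w_0\mid\tau_{k:N}]$ and $e_k=\E[\gamma^k\delta_k+e_{k+1}\mid\tau_{0:k}]$. Hence
\begin{equation}\label{mart}
\E[\xi_k\mid\tau_{0:k}]=0,\qquad\E[d_k\mid\tau_{k:N}]=0 .
\end{equation}
Let $W_k$ follow the recursion in \eqref{smoothed} with $w_k$ in place of $\hat w_k$. Put $\Pi_{i,k}=\prod_{j=i}^k(1-\beta_j)$, with empty products equal to $1$. By induction on $k$,
\begin{equation}\label{unroll}
W_k=w_k+\sum_{i\le k}d_i\Pi_{i,k},\qquad \hat W_k-W_k=\sum_{i\le k}\beta_iu_i\Pi_{i+1,k},\qquad|\hat W_k-W_k|\le\eta .
\end{equation}
Define $\bar e_i=\sum_{k\ge i}\Pi_{i,k-1}\beta_ke_k$ and $\bar e_N=0$. The coefficients are nonnegative and sum to at most $1$, so $|\bar e_i|\le\eps$. Also, $\bar e_i$ is a function of $\tau_{i:N}$. Summation by parts gives
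\begin{gather*}
\sum_kw_k(e_k-e_{k+1})=w_0e_1-\sum_id_ie_i,\\
\sum_{k\ge i}\Pi_{i,k}(e_k-e_{k+1})=e_i-\bar e_i,\qquad
\sum_{k\ge i}\Pi_{i+1,k}(e_k-e_{k+1})=e_i-\bar e_{i+1}.
\end{gather*}
Substitute $\gamma^k\delta_k=\xi_k+e_k-e_{k+1}$ into \eqref{smoothed}, and apply \eqref{unroll} and these three identities:
\begin{equation}\label{decomp}
\AS=F-\kappa w_0e_1+(1-\kappa)\Big(\sum_k\hat W_k\xi_k-\sum_kd_k\bar e_k+\sum_k\beta_ku_k(e_k-\bar e_{k+1})\Big).
\end{equation}
By \eqref{mart}, $\E[F]=\E[\AMC]$ and the first two sums have mean zero. The last sum is at most $2\eta\eps\sum_k\beta_k$ in absolute value, and $\E|w_0e_1|\le\eps\|w_0\|$.
\end{proof}

\begin{corollary}
$\AS$ has the same mean as MC if $\eps=0$, or if $\eta=\kappa=0$.
\end{corollary}

\section{The Smoothed Estimator has Lower Variance than the Monte-Carlo Estimator}
We begin with a bound that holds in every MDP, for errors of any size.

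\begin{theorem}\label{thm:general}
Let $\Delta=\sum_i\E\big[d_i^2\sum_{k\ge i}\Pi_{i,k}^2v_k\big]\ge0$. For any rates and any $\kappa\in[0,1]$, we have $\Omega+\Delta\le\Var(\AMC)$ and
\[
\sqrt{\Var(\AS)}\le\sqrt{\Omega-\kappa L+\Delta}+\eta\Big(\sum_k\E[v_k]\Big)^{1/2}+\eps\,(\|w_0\|+2\eta\Lambda).
\]
\end{theorem}

Young's theorem is the case $\eps=\eta=\kappa=0$, $\beta_k\equiv1$. Our main result removes the error terms from the variance altogether. To set the rates we use a \emph{noise envelope}, meaning known functions $\bar v_k=\bar v_k(S_k)\ge v_k$. For $K\ge1$ and $\sigma>0$, call an instance \emph{$(K,\sigma)$-regular} if
\begin{equation}\label{regular}
\Big\|\sum_k\bar v_k\Big\|\le\sigma^2,\qquad\|w_0\|^2\le K,\qquad\Omega\le K\sigma^2,\qquad L\ge\sigma^2/K .
\end{equation}
Every instance with $L>0$ is regular for some $K$ and $\sigma$. For example, suppose $c_1\gamma^{2k}\le v_k\le c_2\gamma^{2k}$, and take $\bar v_k=c_2\gamma^{2k}$ and $\sigma^2=\sum_k\bar v_k$. The advantage weights satisfy $1\le\|w_k\|^2\le1/\pi(a|s)$. So if $\Var(F)\le\sigma^2/\pi(a|s)$, then $K=\max\{2/\pi(a|s),c_2/c_1\}$ suffices, whatever $N$ and $\gamma$ are.

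For $\alpha\in[0,1]$ define, with $1/0=\infty$,
\[
m=\min\{N,\eta^{-1/2},1/\alpha\},\qquad\rho=\eta m .
\]

\begin{theorem}\label{thm:main}
Suppose the instance is $(K,\sigma)$-regular and $\sqrt\eta+\eps/\sigma\le1/(12K^2)$. Choose
\[
\beta_k=\begin{cases}1&\text{if }m=N,\\[2pt] \dfrac{\bar v_k}{\bar v_k+\sigma^2/(Km)}&\text{otherwise,}\end{cases}
\qquad
\kappa=4K^2\rho+6K^2\Big(\frac\eps\sigma-\frac{\alpha}{12K}\Big)_+ .
\]
For $\alpha=0$,
\[
\Var(\AS)\le\Var(\AO)\le\Var(\AMC),\qquad
\bias(\AS)\le6K^{5/2}\eps\Big(\min\{N\eta,\sqrt\eta\}+\frac\eps\sigma\Big).
\]
More generally, for every $\alpha\in[0,1]$,
\[
\Var(\AS)\le\Var(\AO)+\alpha\sigma^2,\qquad
\bias(\AS)\le6K^{5/2}\eps\Big(\rho+\Big(\frac\eps\sigma-\frac\alpha{12K}\Big)_+\Big).
\]
\end{theorem}

The proofs use orthogonality in both directions of time. Part (i) below is Lemma~1 of \citet{Young}, applied to $\xi_k$. Part (ii) rests on the classical fact that posteriors along a Markov chain form a reverse martingale.

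\begin{lemma}\label{lem:orth}
Let $g_1,\dots,g_{N-1}$ be bounded random variables.
\begin{enumerate}
\item[(i)] If each $g_k$ is a function of $\tau_{0:k}$, then $\|\sum_kg_k\xi_k\|^2=\sum_k\E[g_k^2v_k]$. This sum has mean zero and is uncorrelated with $F$.
\item[(ii)] If each $g_k$ is a function of $\tau_{k:N}$, then $\|\sum_kd_kg_k\|^2=\sum_k\E[d_k^2g_k^2]$. Moreover, $\sum_k\E[d_k^2]\le\|w_0\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j<k$, both $F$ and $g_j\xi_j$ are functions of $\tau_{0:k}$. Conditioning on $\tau_{0:k}$ and using \eqref{mart} removes the means and cross terms in (i), and $\E[\xi_k^2\mid\tau_{0:k}]=v_k$ gives the diagonal terms. In (ii), for $j<k$ the product $g_jd_kg_k$ is a function of $\tau_{j:N}$, so $\E[d_jg_jd_kg_k]=0$ by \eqref{mart}. Finally, $\E[d_k^2]=\|w_{k-1}\|^2-\|w_k\|^2$, which telescopes.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:general})]
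Fix $k$. For $i\le k$, the variables $w_k$, $v_k$ and $\Pi_{i,k}$ are functions of $\tau_{i:N}$. So \eqref{mart}, \eqref{unroll} and Lemma~\ref{lem:orth}(ii) give
\[
\E[W_k^2v_k]=\E[w_k^2v_k]+\sum_{i\le k}\E[d_i^2\Pi_{i,k}^2v_k].
\]
By Lemma~\ref{lem:orth}(i), $\Omega=\Var(F)+L$ and
\begin{equation}\label{lead}
\Var\Big(F+(1-\kappa)\sum_kW_k\xi_k\Big)=\Var(F)+(1-\kappa)^2(L+\Delta)\le\Omega-\kappa L+\Delta .
\end{equation}
For $\beta_k\equiv0$ and $\kappa=0$, the left side is $\Var(\AMC)$ and equality holds. These rates make $\Delta$ as large as possible, which proves the first claim.

By \eqref{decomp}, $\AS$ differs from the variable in \eqref{lead} by four terms. Lemma~\ref{lem:orth}, \eqref{unroll} and $|\bar e_k|\le\eps$ bound them as follows:
\begin{align*}
\|\kappa w_0e_1\|&\le\kappa\eps\|w_0\|,&
\Big\|\sum_k(\hat W_k-W_k)\xi_k\Big\|&\le\eta\Big(\sum_k\E[v_k]\Big)^{1/2},\\
(1-\kappa)\Big\|\sum_kd_k\bar e_k\Big\|&\le(1-\kappa)\eps\|w_0\|,&
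\Big\|\sum_k\beta_ku_k(e_k-\bar e_{k+1})\Big\|&\le2\eta\eps\Lambda .
\end{align*}
The triangle inequality for standard deviations completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:main})]
Rescale the rewards and $\hat V$ so that $\sigma=1$. We have $m\ge1$, $\eta\le\rho\le\sqrt\eta$ and $\kappa\le1/2$. We claim that
\begin{equation}\label{tradeoff}
\Lambda\le Km,\qquad\Delta\le(\rho+\alpha)/2 .
\end{equation}
If $m=N$, then $\Lambda=N-1$ and $\Delta=0$. Otherwise put $h=1/(Km)$. Then $\beta_k\le\bar v_k/h$, which gives the bound on $\Lambda$. Also $(1-\beta_k)v_k\le h\beta_k$, so
\[
\Pi_{i,k}^2v_k\le h\,\Pi_{i,k}\Pi_{i,k-1}\beta_k=h\,\Pi_{i,k}(\Pi_{i,k-1}-\Pi_{i,k})\le\frac h2\big(\Pi_{i,k-1}^2-\Pi_{i,k}^2\big).
\]
The sum over $k\ge i$ is at most $h/2$, so Lemma~\ref{lem:orth}(ii) gives $\Delta\le hK/2=1/(2m)$. In this case $1/m$ is either $\sqrt\eta=\rho$ or $\alpha$. This proves \eqref{tradeoff}.

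Let $X=\Omega-\kappa L+\Delta\le2K$. Theorem~\ref{thm:general} gives $\Var(\AS)\le(\sqrt X+r)^2$, where
\[
r=\eta+\eps(\sqrt K+2K\rho)\le\sqrt K(\rho+2\eps)\le\sqrt K/6 .
\]
Since $2\sqrt X+r\le3\sqrt K$,
\begin{equation}\label{final}
\Var(\AS)\le\Omega-\kappa L+\frac{\rho+\alpha}2+3K(\rho+2\eps)\le\Omega+\alpha+\kappa\Big(\frac1K-L\Big).
\end{equation}
The last term is nonpositive by \eqref{regular}. Theorem~\ref{thm:bias} bounds the bias by $\eps(\sqrt K\kappa+2K\rho)$, which is at most the stated expression.
\end{proof}

The condition $L\ge\sigma^2/K$ was used only after \eqref{final}. It can be replaced by a weaker condition on the noise of MC alone.

\begin{corollary}\label{cor:fraction}
Take $\alpha=0$, and replace the last condition in \eqref{regular} by $\sum_k\E[w_0^2v_k]\ge\sigma^2/K$. Then the bias bound of Theorem~\ref{thm:main} still holds, and
\[
\Var(\AS)\le(1-\kappa)\Var(\AO)+\kappa\Var(\AMC)\le\Var(\AMC).
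\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:orth}(i), $\Var(\AMC)-\Omega=\sum_k\E[w_0^2v_k]-L\ge\sigma^2/K-L$. Substitute this into \eqref{final}.
\end{proof}

If the envelope depends only on $k$, then Theorem~\ref{thm:main} and Corollary~\ref{cor:fraction} need only the mean-square condition $\|\hat w_k-w_k\|\le\eta$. Indeed, their proofs use the hindsight error only through
\[
\Big\|\sum_k\beta_k|u_k|\Big\|\le\eta\Lambda\qquad\text{and}\qquad\sum_k\E[(\hat W_k-W_k)^2v_k]\le\eta^2\sigma^2 .
\]
For deterministic $\beta_k$ and $\bar v_k$, both follow from \eqref{unroll} and the triangle inequality.

The proof shows where the square root comes from. Refreshing the weight about $m$ times costs $m\eta\eps$ in bias and leaves a relative excess variance of order $1/m$. Removing that excess by shrinkage costs a further $\eps/m$ in bias. The two costs balance at $m=\eta^{-1/2}$.

\section{No Estimator has a Smaller Order of Bias}
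In this section an \emph{estimator} is any function of $n$ independent trajectories from $s$ and of the \emph{inputs} $\pi$, $\hat V$, $\hat p_k$ and $\bar v_k$. It may know all numerical parameters, use the identities of states, and be nonlinear.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge64$, $N\ge2$, $n\ge1$ and $\eta,\alpha,\eps/\sigma\in[0,c]$. Suppose an estimator $T$ satisfies
\begin{equation}\label{guarantee}
\Var(T)\le(\Omega+\alpha\sigma^2)/n,\qquad\bias(T)\le B
\end{equation}
on every $(K,\sigma)$-regular instance obeying \eqref{errors}. Then
\[
B\ge c\,\eps\big(\rho+(\eps/\sigma-C\alpha)_+\big).
\]
\end{theorem}

Averaging $\AS$ over the trajectories gives an upper bound of the same form. In particular, for fixed $K\ge 64$ and small errors, the least bias compatible with the oracle variance has order exactly $\eps(\min\{N\eta,\sqrt\eta\}+\eps/\sigma)$. The next theorem shows that this rate is unattainable without the envelope.

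\begin{theorem}\label{thm:envelope}
Let $K\ge64$, $\sigma=2$, $n=1$, $\alpha=0$ and $0<\eta\le1/10$. Put $J=\lceil2/\eta\rceil$, and suppose $N\ge J+2$ and $0<\eps\le1/(2J)$. Suppose $T$ is not given an envelope, yet satisfies \eqref{guarantee} on every instance that obeys \eqref{errors} and is $(K,\sigma)$-regular for some envelope. Then $B\ge\eps/12$.
\end{theorem}

All our constructions have $\gamma=1$ and $\hat V=0$. The only decision is $A_0$, which is uniform on $\pm1$. The weight is $w_0=b+A_0$ for a fixed $b\in\{0,1\}$. The value $b=1$ is the advantage weight of action $1$. The value $b=0$ is a policy gradient weight, and for it $\E[\AMC]=\mathcal A_\pi(1,s)$ exactly. Theorem~\ref{thm:lower} holds for each value separately. After termination, rewards are zero and $\hat w_k=w_k=b$.

We first show that part of the state can be hidden from the estimator. Hiding a perturbation behind random signs is a standard device. See \citet{BKW} and \citet{JS} for its use with black-box approximations in static problems.

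\begin{lemma}\label{lem:hide}
Let $T$ be as in Theorem~\ref{thm:lower} or~\ref{thm:envelope}. Consider a family of instances covered by that theorem, with common inputs, states and finite reward set. Suppose some states contain a bit $Z_k=\pm1$ on which the inputs do not depend. Let $O$ be the $n$ trajectories with these bits deleted. Then a single function $t(O)$ satisfies \eqref{guarantee} on the whole family.
\end{lemma}
\begin{proof}
At each time $k\ge1$, attach to the state a fresh uniform tag $U_k\in\{1,\dots,M\}$, which the inputs ignore. For each table of signs $\ell(k,u)$, rename the states by displaying $\ell(k,U_k)Z_k$ in place of $Z_k$. This leaves $w_k$, $e_k$, $v_k$, $\Omega$ and $\E[\AMC]$ unchanged. So the output $T_\ell$ of $T$ on the renamed data satisfies \eqref{guarantee}. By convexity, so does the average $\bar T$ of $T_\ell$ over all tables.

Let $G$ be the event that at each time the $n$ tags are distinct. On $G$, a uniformly random table makes the displayed bits independent and uniform, whatever the true bits are. Hence on $G$, $\bar T$ depends only on $O$ and the tags. The tags are independent of $O$, so $t_M(O)=\E[\bar T\mid O,G]$ is the same function throughout the family, and $\E[t_M]=\E[\bar T\mid G]$. The law of total variance gives
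\[
\Var(t_M)\le\frac{\Var(\bar T)}{\P(G)},\qquad\big(\E[t_M]-\E[\bar T]\big)^2\le\Var(\bar T)\,\frac{1-\P(G)}{\P(G)} .
\]
As $M\to\infty$, $\P(G)\to1$. These inequalities keep $t_M(o)$ bounded at each of the finitely many values $o$ that are possible in some member of the family. Take $t$ to be a subsequential limit.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:lower})]
By scaling, take $\sigma=2$. We may assume $\eps>0$. We build two families indexed by $\theta\in[0,\theta_0]$, each with $\E[\AMC]=\theta I_0$ for a constant $I_0$. Let $I(\theta)$ be the Fisher information of one trajectory with its bits deleted. Suppose that for some $x>0$ and all $\theta$,
\begin{equation}\label{CR}
I(\theta)(\Omega+4\alpha)\le I_0^2(1-2x).
\end{equation}
For the function $t$ of Lemma~\ref{lem:hide}, the Cram\'er--Rao inequality gives $\frac{d}{d\theta}\E[t]\le\sqrt{nI(\theta)\Var(t)}\le I_0(1-x)$. Integrating over $[0,\theta_0]$ and using the bias bound at both endpoints yields
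\begin{equation}\label{B}
B\ge\theta_0I_0x/2 .
\end{equation}

\emph{First family.} Assume $\eta>0$ and let
\[
J=\Big\lfloor\min\Big\{N-1,\ \frac{1}{100\sqrt\eta},\ \frac1{100\alpha},\ \frac1{100\eps}\Big\}\Big\rfloor,\qquad q=1-\frac1{2J},\qquad\theta_0=\frac{\eps\eta J^2}3 .
\]
For small $c$ we have $J\ge1$. Let $X_0=A_0,X_1,\dots,X_J$ be a Markov chain of signs with $\E[X_k\mid X_{k-1}]=qX_{k-1}$. The chain is stationary and reversible. Set
\[
\hat w_k=\E[w_0\mid X_k]=b+q^kX_k\quad(0\le k\le J),\qquad D_k=\hat w_{k-1}-\hat w_k .
\]
Given this chain, let $Z_1,\dots,Z_J$ be independent signs with means $\eta JD_k$. The states are $S_k=(k,X_k,Z_k)$, and the episode ends at time $J+1$. Let $R_1=0$. Given the states, the rewards $R_{k+1}=\pm J^{-1/2}$, for $1\le k\le J$, are independent with means
\[
\mu_k=\frac\theta J\Big(\hat w_k+\frac{Z_k}{\eta J}\Big).
\]
These laws exist because $|\eta JD_k|\le2\eta J\le1$ and $|\mu_k|\le\eps\le J^{-1/2}$.

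We check \eqref{errors}. We have $\E[D_k\mid X_k]=0$ and $\E[D_k^2\mid X_k]=q^{2k-2}(1-q^2)\le1/J$. The state $S_k$ depends on the past only through $X_{k-1}$, so Bayes' rule gives
\[
w_k=\E[\hat w_{k-1}\mid X_k,Z_k]=\hat w_k+\eta JZ_k\E[D_k^2\mid X_k].
\]
Thus $|w_k-\hat w_k|\le\eta$. For $j>k$ we have $\E[R_{j+1}\mid S_k]=(\theta/J)\E[\hat w_{j-1}\mid X_k]$. Thus $|e_k|\le2\theta+\eps/3\le\eps$.

Next we check \eqref{regular}. Since $v_k=1/J-\mu_k^2+\Var(e_{k+1}\mid S_k)$, we have $|v_k-1/J|\le\eps^2$. Take $\bar v_k=2/J$ for $k\le J$ and zero afterwards. Because $\hat w_k=\E[w_k\mid X_k]$ and $q^J\ge1/2$,
\[
\tfrac14\le\|\hat w_k\|^2\le\|w_k\|^2\le\min\{2,\ \|\hat w_k\|^2+\eta^2\}.
\]
Hence $L\ge1/8$ and $\Omega\le5$, and the instance is regular.

Let $I_0=J^{-1}\sum_{k=1}^J\|\hat w_{k-1}\|^2\in[\frac14,2]$. Using $\Var(F)\le2\eps^2$, $q^{2J}\le0.37$ and the definition of $J$,
\[
\Omega+4\alpha\le I_0-\frac{1-q^{2J}}J+\eta^2+4J\eps^2+4\alpha\le I_0-\frac1{2J}\le I_0\Big(1-\frac1{4J}\Big).
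\]
Given $X_0,\dots,X_J$ alone, the rewards are independent, and $R_{k+1}$ equals $r=\pm J^{-1/2}$ with probability $(1+\theta\hat w_{k-1}r)/2$. Therefore $\E[\AMC]=\theta I_0$ and
\[
I(\theta)=\frac1J\sum_{k=1}^J\E\Big[\frac{\hat w_{k-1}^2}{1-\theta^2\hat w_{k-1}^2/J}\Big]\le\frac{I_0}{1-1/(8J)} .
\]
So \eqref{CR} holds with $x=1/(16J)$, and \eqref{B} gives
\begin{equation}\label{first}
B\ge\eps\eta J/384 .
\end{equation}

\emph{Second family.} Let $S_1=(X,Z)$, where $X$ is a sign with $\E[X\mid A_0]=A_0/2$ and $Z$ is an independent uniform sign. The episode ends at time $2$. Hindsight is exact: $\hat w_1=w_1=b+X/2$. Given $(A_0,X,Z)$, let $R_1$ and $R_2$ be independent signs with respective means
\[
\theta w_0+Z/2\qquad\text{and}\qquad e_1=\theta w_1-\eps Z/2,\qquad 0\le\theta\le\theta_0=\eps/4 .
\]
Then $|e_1|\le\eps$ and $v_1=1-e_1^2$, so $L\ge1/8$ and the instance is regular with $\bar v_1=1$. We have $\E[\AMC]=\theta I_0$, where $I_0=\|w_0\|^2+\|w_1\|^2\in\{\frac54,\frac{13}4\}$. All implied constants below are absolute. Since $\E[R_1e_1\mid A_0,X]=\theta^2w_0w_1-\eps/4$,
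\[
\Omega\le\|w_0(R_1+e_1)\|^2+\|w_1\|^2=I_0-\frac\eps2\|w_0\|^2+O(\eps^2).
\]
Writing $y=w_0r_1+w_1r_2$, the law of the rewards once $Z$ is deleted is
\[
\P(r_1,r_2\mid A_0,X)=\tfrac14\big(1+\theta y+(\theta^2w_0w_1-\eps/4)r_1r_2\big).
\]
Expanding the Fisher information gives
\[
I(\theta)=\frac14\E\sum_{r_1,r_2=\pm1}\Big(y^2+4\theta w_0w_1yr_1r_2-\theta y^3+\frac\eps4y^2r_1r_2\Big)+O(\eps^2)=I_0+\frac\eps2\|w_1\|^2+O(\eps^2).
\]
Here the two middle terms vanish by oddness in $(r_1,r_2)$, and $\E[w_0w_1]=\|w_1\|^2$. Since $\|w_0\|^2-\|w_1\|^2=3/4$,
\[
I(\theta)(\Omega+4\alpha)\le I_0^2-\tfrac38\eps I_0+O(\eps^2+\alpha).
\]
So there is an absolute $C_1\ge1$ such that \eqref{CR} holds with $x=\eps/20$, provided $c$ is small and $\eps\ge C_1\alpha$. By \eqref{B},
\begin{equation}\label{second}
B\ge\eps^2/128\qquad\text{whenever }\eps\ge C_1\alpha .
\end{equation}

\emph{Combining the families.} Inequality \eqref{second} gives the second term of the theorem with $C=C_1/2$. For the first term, assume $\eta>0$. If $\eps\le\max\{C_1\alpha,\sqrt\eta\}$, then $J\ge m/(200C_1)$ and \eqref{first} applies. Otherwise $\eps>C_1\alpha$ and $\eps>\sqrt\eta\ge\rho$, so \eqref{second} gives $B\ge\eps\rho/128$. Averaging the bounds for the two terms proves the theorem.
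\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{thm:envelope})]
Take $b=1$. Before a time $\nu\le J+1$ that is independent of $A_0$, the state is $(k,A_0)$, the reward is zero and $\hat w_k=w_0$. From time $\nu$ the agent is in a \emph{pool} of states $(k,\circ,Z_k)$, where $\hat w_k=1$. Each step in the pool ends the episode with probability $q$ and then pays $\pm1$. Otherwise it pays zero. Any remaining episode ends at time $J+2$. We use two types of instance, each with $\mu\in\{0,\eps\}$.

In the first type, $\nu=j$ is fixed in $\{2,\dots,J+1\}$, $q=1$, the bit is uniform and independent of $A_0$, and the pool reward has mean $\mu$. Hindsight is exact, $|e_k|\le\eps$ and $L=1-\mu^2$, so these instances are regular with $\bar v_k=v_k$. For $\mu=0$ we have $\Omega=1$.

In the second type, $\P(\nu=1)=1/2$ and $\P(\nu=j)=q=1/(2J)$ for $2\le j\le J+1$. The bit $Z_k$ equals $A_0$ if $k=\nu\ge2$, and is a fresh uniform sign otherwise. A pool step pays $r=\pm1$ with probability $(q+\mu Z_kr)/2$. At each time $1\le k\le J+1$, the pool has probability at least $\frac12(1-q)^J\ge\frac14$. So in the pool $|w_k-1|\le4/(2J)\le\eta$, and elsewhere hindsight is exact. We have $e_k=\mu A_0$ before the pool and $e_k=\mu Z_k$ inside it. Also $v_k\le q+\eps^2\le2q$ everywhere, and $v_k\ge q-\eps^2\ge0.9q$ in the pool. Hence $L\ge J\cdot\frac14\cdot0.9^3q>\frac1{16}$. These instances are regular with $\bar v_k=2q$ for $k\le J+1$ and zero afterwards.

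Take $t$ from Lemma~\ref{lem:hide}, and suppose $x=B/\eps<1/12$. Consider the trajectories that enter the pool at time $j$ and are paid $\pm1$ at once. Let $g_j(A_0)$ be half the difference between the values of $t$ for reward $+1$ and reward $-1$.

In the first type, the variance bound at $\mu=0$ gives $\E[g_j^2]\le1$. Raising $\mu$ to $\eps$ increases $\E[\AMC]$ by $\eps$ and $\E[t]$ by $\eps\E[g_j]$, so $\E[g_j]\ge1-2x$. Therefore
\[
\E[A_0g_j]^2=\E[g_j^2]-\E[g_j]^2\le4x .
\]
In the second type, raising $\mu$ to $\eps$ increases $\E[\AMC]$ by $\eps/2$. It changes the law of $O$ only on the trajectories just considered, so it increases $\E[t]$ by $\frac\eps{2J}\sum_{j=2}^{J+1}\E[A_0g_j]\le\eps\sqrt x$. Thus $\frac12\le2x+\sqrt x$, which is false for $x<1/12$.
\end{proof}

\section{Variance in the Policy Gradient Update}
The policy gradient update at $s$ is $g=\sum_a\hat{\mathcal A}(a)\nabla\pi(a|s)$. Write $g^S$, $g^*$ and $g^{MC}$ for the three versions, using the same rates and $\kappa$ for all actions. For any vector $z$, the projection $z^\top g$ is the corresponding scalar estimator with weight
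\[
f(a)=z^\top\nabla\log\pi(a|s).
\]
Our results therefore compare covariance matrices in the positive semidefinite order $\preceq$. With exact functions, Theorem~\ref{thm:general} gives $\Var(g^S)\preceq\Var(g^{MC})$ for any number of actions, where \citet{Young} obtained the variance comparison for two.

For inexact functions, suppose the envelope depends only on $k$, put $\sigma^2=\sum_k\bar v_k$, and assume that almost surely
\[
\frac{\bar v_k}K\le v_k\le\bar v_k,\qquad\E[(\delta_0+e_1)^2\mid A_0]\le(K-1)\sigma^2,\qquad\sum_a\frac{(\hat p_k-p_k)(a|s,S_k)^2}{\pi(a|s)}\le\eta^2 .
\]
If $f\equiv0$, all three projections vanish. Otherwise scale $z$ so that $\|w_0\|=1$. Then $|\hat w_k-w_k|\le\eta$ by the Cauchy--Schwarz inequality, $\Omega\le K\sigma^2$, and $\sum_k\E[w_0^2v_k]\ge\sigma^2/K$. The tuning in Theorem~\ref{thm:main} does not depend on $z$. So for $\alpha=0$ and $\sqrt\eta+\eps/\sigma\le1/(12K^2)$, Corollary~\ref{cor:fraction} gives
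\[
\Var(g^S)\preceq(1-\kappa)\Var(g^*)+\kappa\Var(g^{MC})\preceq\Var(g^{MC}),\qquad\kappa\le6K^2(\sqrt\eta+\eps/\sigma).
\]
The bias bound of Theorem~\ref{thm:main} holds in every direction $z$ scaled in this way.

\section{Conclusion}
We have extended the variance guarantee for $\delta$HCA to approximate value functions and approximate hindsight probabilities. The smoothed estimator keeps the variance of the oracle, with a bias of order $\eps(\min\{N\eta,\sqrt\eta\}+\eps/\sigma)$, and no estimator achieves a smaller order. Some limitations remain. The tuning needs upper bounds on the errors and a noise envelope, and we have not optimized the dependence on $K$. The value error is measured uniformly over states. The lower bounds let the state space grow with the number of trajectories, so they do not exclude further gains in small tabular problems. A natural next question is whether $\beta_k$ and $\kappa$ can be learned from a batch of trajectories while preserving the variance inequality.

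\end{document}
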